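\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
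\newcommand{\bz}{\mathbf{z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\hP}{\widehat{\mathbf{P}}}
\newcommand{\HSig}{\widehat{\Sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Dictionary Recovery\\ in the Almost-Linear Sparsity Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Dictionary learning} asks for an unknown matrix $\bD\in\R^{M\times K}$, given $N$ random combinations of $s$ of its columns. Novikov and White introduced the spectral algorithm \textbf{SPORADIC} for overcomplete dictionaries with the restricted isometry property, with $s$ linear in $M$ up to logarithmic factors. We give a short, self-contained proof of their recovery theorem. Centering the weights in the algorithm's covariance matrices lets one elementary lemma handle both spectral steps. The theorem needs one correction: we show that it can fail because too few subspace intersections are examined. With more intersections of the same data, all of its error and probability bounds hold under the original hypotheses. The proof also lowers the sample complexity in the almost-linear regime from about $M^4$ to $M^3$.
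\end{abstract}

\section{Introduction}

Many kinds of data are easier to store and interpret once each observation is written as a combination of a few elementary vectors, or \emph{atoms}. When the atoms are not known beforehand, they have to be inferred from the observations. This is the \emph{dictionary learning problem}: find $\bD\in\R^{M\times K}$ from $\bY=\bD\bX$, where each of the $N$ columns of $\bX$ has only $s$ nonzero entries. We consider overcomplete dictionaries ($K>M$) and sparsity up to $M/\mathrm{polylog}(M)$.

\subsection{Prior Work}

Early provable methods for overcomplete dictionaries cluster the samples by their correlations and work below $s\approx\sqrt M$ \citep{AAN,AGM}. In the same range, \citet{AGMM} find atoms as leading singular vectors of covariance matrices reweighted by correlations. The sum-of-squares method of \citet{BKS} tolerates much larger $s$, but its running time is polynomial only for fixed accuracy.

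\citet{NW} use reweighted covariances to estimate the span of the atoms in each sample. Their algorithm \textbf{SPORADIC} intersects these spans to isolate single atoms, and then improves the result in two further steps. Their main theorem (Theorem 4.1 there) bounds the error after each step, and we know of no proof other than theirs. The recent correlation method of \citet{IAR} is a different algorithm, whose guarantees concern orthonormal dictionaries.

\subsection{Our Contribution}

We reprove the theorem of Novikov and White using none of their lemmas. Besides elementary probability and linear algebra, the proof uses two standard concentration inequalities. Three parts of the original argument become unnecessary:
\begin{itemize}
\item the comparison of empirical and population covariance projections, carried out there once for each spectral step, together with its Frobenius-norm estimates;
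\item the perturbation theory for a low-rank matrix with a large, slightly misaligned spike;
\item the separate estimation of conditional covariances in the refinement step.
\end{itemize}
The shorter proof gives sharper bounds (Theorem~\ref{thm:sharp}). In particular, Novikov and White suggested that replacing the covariance projection might reduce the sample complexity from about $M^4$ to about $M^3$. We obtain this reduction with the projection unchanged.

The theorem cannot be proved exactly as printed. With the smallest number $J$ of subspaces that it allows, intersecting consecutive blocks can miss almost every atom (Proposition~\ref{prop:counter}). We prove it with either of two repairs. One keeps the algorithm and multiplies $J$ by $K/s$. The other keeps $J$ and examines more tuples of the same subspaces. Neither needs additional samples or hypotheses.

\subsection{Intuition}

Both spectral steps form a weighted covariance $\frac1N\sum_i\omega_i\by_i\by_i^T$ and remove its component along the sample covariance $\HSig$. Subtracting a constant from all the weights changes this matrix by a multiple of $\HSig$, so it does not change the output at all. We choose the constant that cancels the large background term in the expectation. After that, the projection needs only a crude bound.

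In the first spectral step, the remaining expectation has a large rank-one spike that lies slightly outside the desired subspace $\cS$. However, it lies exactly in $\bD\bD^T\cS$, which is close to $\cS$ because $\bD\bD^T$ is nearly scalar. If we aim at this subspace instead, the spike is part of the signal and can only widen the spectral gap.

The algorithm, the four-stage outline of the analysis, the use of truncation, and the arguments for the support and sign tests come from \citet{NW}. Fourth-moment expansions like \eqref{eq:moment} appear there and in \citet{AGMM}. Centered weights are familiar from other spectral methods, such as that of \citet{HSSS} for planted sparse vectors.

\section{Conventions and Data Model}

A \emph{dictionary} is a matrix $\bD\in\R^{M\times K}$ with unit columns $\bd_1,\dots,\bd_K$. An $M\times K$ matrix is \emph{column-wise $\eps$-close} to $\bD$ if, after permuting its columns and changing their signs, its $k$-th column is within distance $\eps$ of $\bd_k$ for every $k$.

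\subsection{Notation and Conventions}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The orthogonal projection onto a subspace $\cU$ is $\bP_\cU$. For subspaces of equal dimension we use the distance
\[
\cD(\cU,\cV)=\|(\bI-\bP_\cV)\bP_\cU\|=\|\bP_\cU-\bP_\cV\|;
\]
the second equality is standard \citep[Section 2.5]{GVL}. For a set $A$ of indices, $\bD_A$ is the corresponding column submatrix, $\cS_A$ is its range, and $\bP_A=\bP_{\cS_A}$. Throughout, $s<M<K$, $M$ is sufficiently large, and
\[
L=\log M,\qquad p=\frac sK,\qquad r=\frac{s-1}{K-1}.
\]

\subsection{Data Model}

\begin{definition}[Coefficient distribution]
Let $W$ be a symmetric random variable with $0<w_-\le|W|\le w_+$. We write $\bX\sim\mathcal X(W)$ if the supports $\Omega_1,\dots,\Omega_N$ of the columns $\bx_1,\dots,\bx_N$ are independent uniform $s$-subsets of $\{1,\dots,K\}$ and, given the supports, the nonzero entries $x_{ik}$ are independent copies of $W$.
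\end{definition}

The samples are $\by_i=\bD\bx_i$. We write $\by=\bD\bx$, with support $\Omega$, for a further independent sample. Novikov and White carry out their proofs for $W=\pm1$; we treat general $W$. Rescaling $W$ only rescales the final output of the algorithm, so we assume $\E W^2=1$.

\begin{definition}[Good dictionaries]
Fix a constant $B$, and suppose that $K\le M^2$ and $\delta:=BL\sqrt{s/M}<1/8$. A dictionary belongs to $\cG(B)$ if
\begin{enumerate}
\item[(G1)] $\|\bD\bD^T-\frac KM\bI\|\le B\sqrt{K/M}$;
\item[(G2)] $|\inner{\bd_k}{\bd_m}|\le BL/\sqrt M$ for $k\ne m$;
\item[(G3)] all singular values of $\bD_A$ lie in $[1-\delta,1+\delta]$ whenever $|A|\le2s$.
\end{enumerate}
\end{definition}

Condition (G3) is the restricted isometry property. We will not need (G2). The letters $c,C$ denote positive constants that depend only on $B,w_-,w_+$ and may change between occurrences. The constant $c_0$ in our hypotheses is chosen last, sufficiently small in terms of these. We often use the immediate bounds
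\[
cs\le\|\by\|^2\le Cs,\qquad \|\bD\bD^T\|\le CK/M,\qquad \|\E\by\by^T\|=p\|\bD\bD^T\|\le Cs/M.
\]

\section{Algorithm}

We recall \textbf{SPORADIC} with its threshold $\tau=1/2$. Where the pseudocode in \citet{NW} differs from the text, we follow the text, which is the version they analyze. Let $\HSig=\frac1N\sum_i\by_i\by_i^T$. The \emph{covariance projection} is the linear map
\[
\Pi(\bH)=\bH-\frac{\inner{\bH}{\HSig}_F}{\|\HSig\|_F^2}\,\HSig .
\]

\subsection{Subspace Recovery}

For each $j$, estimate $\cS_{\Omega_j}$ by the span $\hS_j$ of the eigenvectors belonging to the $s$ largest eigenvalues of $\Pi(\HSig_j)$, where
\[
\HSig_j=\frac1N\sum_{i\ne j}\inner{\by_j}{\by_i}^2\by_i\by_i^T .
\]

\subsection{Subspace Intersection}

The \emph{approximate intersection} $\mathcal A(\cU,\cV)\subseteq\cU$ is spanned by the right singular vectors of the restriction $(\bI-\bP_\cV)|_\cU$ with singular value at most $1/2$. These are also the right singular vectors of $\bP_\cV|_\cU$ with singular value at least $\sqrt3/2$. Given a tuple $(i_1,\dots,i_\ell)$, set
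\[
\cU_1=\hS_{i_1},\qquad \cU_m=\mathcal A(\cU_{m-1},\hS_{i_m})\quad(2\le m\le\ell).
\]
At the first $m\ge2$ with $\dim\cU_m=1$, return a unit vector in $\cU_m$. If there is no such $m$, return nothing.

To choose the tuples, split the first $J\le N$ indices into $n=J/\ell$ consecutive blocks of length $\ell$, where $J$ is a multiple of $\ell$. We consider two schedules.
\begin{itemize}
\item The \emph{consecutive schedule}, which is that of Novikov and White, uses the $n$ blocks.
\item The \emph{crossed schedule} uses the $n^2$ tuples formed from the first $\ell-1$ indices of any block and the last index of any block.
\end{itemize}
A returned vector is discarded as a duplicate if its absolute inner product with a vector already kept exceeds $1/2$. The kept vectors $\hat\bd_k$ form $\widehat\bD$. The procedure up to this point is called \textbf{SSDL}.

\subsection{Oracle Refinement}

Let $\tilde I_k=\{i:\|\bP_{\hS_i}\hat\bd_k\|>1/2\}$. The $k$-th column $\tilde\bd_k$ of $\widetilde\bD$ is a leading unit eigenvector of $\Pi(\widetilde\bV_k)$, where $\widetilde\bV_k=|\tilde I_k|^{-1}\sum_{i\in\tilde I_k}\by_i\by_i^T$.

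\subsection{Oracle Averaging}

The final estimate $\bar\bD$ has columns $\bar\bd_k=|\tilde I_k|^{-1}\sum_{i\in\tilde I_k}\sgn\inner{\tilde\bd_k}{\by_i}\,\by_i$.

\section{Main Results}

Here is the theorem of Novikov and White, with the choice of intersections corrected.

\begin{thm}\label{thm:main}
Let $\bD\in\cG(B)$, $\bX\sim\mathcal X(W)$ and $\alpha\ge1$. Suppose that $M$ is sufficiently large and
\begin{align*}
\eps_{\rm SSDL}&:=\frac{L\sqrt M}{\sqrt K}+\frac{\alpha KsL^4}{M^2}+\frac{Ks^2\sqrt{\alpha L^5}}{M^{3/2}\sqrt N}+\frac{s^5\sqrt{\alpha L^3}}{M^3\sqrt N}\le c_0,\\
\eps_{\rm oracle}&:=\frac K{M^{3/2}}+\frac{\sqrt{\alpha KML}}{\sqrt{Ns}}+\frac{\alpha ML}{K\sqrt N}\le\frac{c_0}{\sqrt s}.
\end{align*}
Put $\ell=\lceil\log(2K)/\log(K/s)\rceil$ and $J_0=4K(\alpha+1)\ell\log K$. Use either the crossed schedule with $J\ge J_0$, or the consecutive schedule with $J\ge(K/s)J_0$. Then, with probability at least
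\begin{equation}\label{eq:prob}
1-2N^2e^{-s^2/K}-K^{-\alpha}-3NKM^{-\alpha},
\end{equation}
all of the following hold:
\begin{enumerate}
\item $\widehat\bD$ is column-wise $C\eps_{\rm SSDL}$-close to $\bD$.
\item $\widetilde\bD$ is column-wise $C\eps_{\rm oracle}$-close to $\bD$.
\item $\bar\bD/\E|W|$ is column-wise $\big(\frac32+3\sqrt{\alpha L}\big)\sqrt{K/N}$-close to $\bD$.
\end{enumerate}
Whenever \eqref{eq:prob} is positive, $N\ge(K/s)J_0+\ell$, so there are enough samples for either schedule.
\end{thm}

The factor $\E|W|$ equals one for $W=\pm1$. In general it is needed because sign-corrected averages converge to $(\E|W|)\bd_k$. The original statement allows a further failure probability $Ke^{-Ns/(10K)}$ in parts 2 and 3, which we do not need.

The original statement also allows the consecutive schedule for all $J\ge J_0$. Its proof (Theorem 4.5 there) uses $1/(2K)$ as a lower bound for $(s/K)^\ell$, whereas the choice of $\ell$ makes it an upper bound. Appendix~\ref{app} shows that the conclusion itself fails.

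\begin{prop}\label{prop:counter}
There are instances with $M\to\infty$ that satisfy the hypotheses of Theorem~\ref{thm:main} on $\bD$, $\bX$, $\eps_{\rm SSDL}$ and $\eps_{\rm oracle}$, and in which \eqref{eq:prob} tends to one, but for which the consecutive schedule with $J=\ell\lceil J_0/\ell\rceil$ returns only $o(K)$ vectors with probability tending to one.
\end{prop}

\subsection{A Sharper Guarantee}

It is easier to work with a single confidence parameter $t$. We prove the following result, from which Theorem~\ref{thm:main} follows by substitution.

\begin{thm}\label{thm:sharp}
Let $\bD,\bX,\alpha,\ell$, the schedule and $J\le N$ be as in Theorem~\ref{thm:main}. In place of the conditions on $\eps_{\rm SSDL}$ and $\eps_{\rm oracle}$, assume
\begin{equation}\label{eq:hyp}
\log(3NK)\le t\le\frac{s^2}K,\qquad
\eta:=\sqrt{\frac MK}+\frac{KstL^2}{M^2}+\frac{Ks^2L\sqrt t}{M^{3/2}\sqrt N}\le\frac{c_0}L .
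\end{equation}
Then, with probability at least $1-K^{-\alpha}-3NKe^{-t}$:
\begin{enumerate}
\item $\widehat\bD$ is column-wise $C\sqrt\ell\,\eta$-close to $\bD$.
\item All supports are recovered, and $\widetilde\bD$ is column-wise $C\big(1/M+\sqrt{Kt/N}\big)$-close to $\bD$.
\item If also $\sqrt{Kt/N}\le c_0/\sqrt s$, then all signs are recovered, and $\bar\bD/\E|W|$ is column-wise $\frac{3w_+}{2w_-}\sqrt{K/N}$-close to $\bD$.
\end{enumerate}
Supports and signs are understood up to relabeling the atoms and changing their signs.
\end{thm}

Taking $t=\alpha L$ gives the following for the almost-linear scaling of Novikov and White.

\begin{cor}
Fix $0<a<b$ and $\alpha>4$. If $s\sim ML^{-6-2b}$, $K\sim ML^{2+a}$ and $N=M^3$, then all three conclusions of Theorem~\ref{thm:sharp} hold with probability $1-O(KM^{3-\alpha})$.
\end{cor}

\section{Proofs of Theoretical Guarantees}

We assume \eqref{eq:hyp} until the final deduction of Theorem~\ref{thm:main}. It implies $t\ge L$ and
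\begin{equation}\label{eq:facts}
r\le p\le\frac MK\le\eta^2,\qquad \frac sM\le\frac{Ks}{M^2}\le\eta,\qquad \delta\sqrt t\le B\eta,\qquad N\ge\frac{Kt^3}{\eta^2},\qquad 2\le\ell\le4L .
\end{equation}
Indeed, the second term of $\eta$ gives $\delta^2t\le B^2\eta M/K$. The third, with $s^2\ge Kt$, gives $N\eta^2\ge K^4t^3/M^3$. The upper bound on $\ell$ follows from $K\le M^2$ and $K/s\ge e$.

We use two concentration inequalities.
\begin{itemize}
\item \emph{Matrix Bernstein} \citep[Theorem 1.4]{Tropp}. Let $\bZ_i$ be independent, mean-zero, symmetric $d\times d$ matrices with $\|\bZ_i\|\le b$ and $\|\sum_i\E\bZ_i^2\|\le\sigma^2$. Then $\|\sum_i\bZ_i\|\le\sigma\sqrt{2t}+2bt/3$, except with probability $2de^{-t}$.
\item \emph{The inequality of} \citet{HKZ}, for bounded variables. If $\xi$ has independent mean-zero coordinates in $[-w,w]$ and $\bA$ is a fixed matrix, then, except with probability $e^{-t}$,
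\begin{equation}\label{eq:hkz}
\|\bA\xi\|\le w\big(\|\bA\|_F+\sqrt{2t}\,\|\bA\|\big).
\end{equation}
\end{itemize}

\subsection{Three Lemmas}

\begin{lma}[Products of projections]\label{lem:rip}
If $|A|,|A'|\le s$, then $\|\bP_A\bP_{A'}-\bP_{A\cap A'}\|\le3\delta$.
\end{lma}

\begin{proof}
Replace the singular values of $\bD_{A\cup A'}$ by ones. By (G3), this gives a matrix $\bO$ with orthonormal columns and $\|\bO-\bD_{A\cup A'}\|\le\delta$. For $F\subseteq A\cup A'$, every unit vector in the range of $\bO_F$ is within $\delta$ of $\cS_F$, so $\|\bP_F-\bO_F\bO_F^T\|\le\delta$. Now use $\bO_A\bO_A^T\bO_{A'}\bO_{A'}^T=\bO_{A\cap A'}\bO_{A\cap A'}^T$.
\end{proof}

\begin{lma}[Weighted covariances]\label{lem:cov}
Let $\omega=\omega(\bx)$ satisfy $|\omega|\le b$ and $\|\E\omega^2\by\by^T\|\le v$. Except with probability $2Me^{-t}$, the average of $N$ (or $N-1$) independent copies of $\omega\by\by^T$ differs from its mean, in operator norm, by at most $C\big(\sqrt{svt/N}+sbt/N\big)$.
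\end{lma}

\begin{proof}
The matrix $\bZ=\omega\by\by^T-\E\omega\by\by^T$ satisfies $\|\bZ\|\le Csb$ and $\E\bZ^2\preceq\E\omega^2\|\by\|^2\by\by^T\preceq Csv\bI$. Apply matrix Bernstein.
\end{proof}

Let $\cE$ be the event that
\begin{equation}\label{eq:E}
\|\HSig\|\le Cs/M\qquad\text{and}\qquad|\inner{\bd_k}{\by_i}-x_{ik}|\le C\delta\sqrt t\quad\text{for all }i,k.
\end{equation}
Then $\PP(\cE^c)\le(2M+NK)e^{-t}$. The first bound is Lemma~\ref{lem:cov} with $\omega=1$, since $N\ge Mt$. For the second, condition on $\Omega_i$, put $A=\Omega_i\setminus\{k\}$, and apply \eqref{eq:hkz} to the row vector $\bd_k^T\bD_A$. By Lemma~\ref{lem:rip}, its norm is at most $\|\bP_A\bd_k\|\,\|\bD_A\|\le4\delta$.

The next lemma contains all that we need about the covariance projection.

\begin{lma}[Spectral step]\label{lem:spec}
Assume $\cE$. Let $\bT$ be positive semidefinite of rank $m$, with nonzero eigenvalues at least $c$. Let $\bH$ be symmetric, and suppose that
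\[
\|\beta(\bH-\lambda\HSig)-\bT\|\le\rho
\]
for some $\beta>0$ and $\lambda\in\R$. Then the span $\cU$ of the $m$ leading eigenvectors of $\Pi(\bH)$ satisfies
\[
\cD(\cU,\range\bT)\le C\Big(\rho+\frac{\tr\bT}M\Big).
\]
\end{lma}

\begin{proof}
Since $\|\HSig\|_F^2\ge(\tr\HSig)^2/M\ge cs^2/M$, every $M\times M$ matrix $\bA$ satisfies
\[
\|\Pi(\bA)-\bA\|\le\frac{\|\bA\|_*\|\HSig\|^2}{\|\HSig\|_F^2}\le\frac{C\|\bA\|_*}M\le C\|\bA\|.
\]
Take $\bA=\beta(\bH-\lambda\HSig)-\bT$. As $\Pi(\HSig)=0$, we have $\beta\Pi(\bH)=\Pi(\bA)+\Pi(\bT)$. Applying the display to $\bA$ and to $\bT$ gives
\[
\|\beta\Pi(\bH)-\bT\|\le\rho':=C(\rho+\tr\bT/M).
\]
We finish with the usual Davis--Kahan argument. By Weyl's inequality, the eigenvalues of $\beta\Pi(\bH)$ after the $m$-th lie in $[-\rho',\rho']$. Hence $\|(\bI-\bP_\cU)\bT\|\le2\rho'$. Multiplying on the right by the pseudoinverse of $\bT$ yields $\|(\bI-\bP_\cU)\bP_{\range\bT}\|\le2\rho'/c$.
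\end{proof}

\subsection{Guarantees for Subspace Recovery}

\begin{prop}\label{prop:sub}
On $\cE$, outside an event of probability $N(2M+1)e^{-t}$, we have $\cD(\hS_j,\cS_{\Omega_j})\le C\eta$ for every $j$.
\end{prop}

\begin{proof}
Fix $j$ and condition on a value of $\bx_j$ for which the second bound in \eqref{eq:E} holds with $i=j$. The other samples keep their distribution. Write $\bu=\by_j$ and $\ba=\bD^T\bu$. Then
\[
c\le|a_k|\le C\ \ (k\in\Omega_j),\qquad |a_k|\le C\delta\sqrt t\ \ (k\notin\Omega_j),\qquad\|\ba\|^2\le CKs/M .
\]
We use the centered weight $\omega=\inner\bu\by^2-\lambda$, where $\lambda=r\|\ba\|^2\le Cs^2/M$.

\medskip\noindent\emph{Expectation.}
We have $\E x_k^2=p$, $\E x_k^4=p\E W^4$ and $\E x_k^2x_m^2=pr$ for $k\ne m$. Monomials containing an odd power have mean zero. With $\mu=\E W^4-3r\in[1/2,C]$, comparing entries gives
\begin{equation}\label{eq:moment}
p^{-1}\E\inner\ba\bx^2\bx\bx^T=r\|\ba\|^2\bI+2r\ba\ba^T+\mu\diag(a_k^2).
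\end{equation}
Centering cancels the first term. Since $\inner\bu\by=\inner\ba\bx$,
\begin{equation}\label{eq:mean}
p^{-1}\E\omega\by\by^T=2r(\bD\ba)(\bD\ba)^T+\mu\sum_{k=1}^Ka_k^2\bd_k\bd_k^T .
\end{equation}
Put $\bR=\frac MK\bD\bD^T$, so that $\|\bR-\bI\|\le B\eta$ and $\bD\ba=\frac KM\bR\bu$. Our target matrix is
\[
\bT=\bR\Big(\frac{2rK^2}{M^2}\bu\bu^T+\bT_0\Big)\bR,\qquad\text{where }\bT_0=\mu\sum_{k\in\Omega_j}a_k^2\bd_k\bd_k^T .
\]
By (G3), $c\bP_{\Omega_j}\preceq\bT_0\preceq C\bP_{\Omega_j}$. Since $\bu\in\cS_{\Omega_j}$, the matrix $\bT$ is positive semidefinite of rank $s$, with nonzero eigenvalues at least $c$. Its range $\bR\cS_{\Omega_j}$ is within $B\eta$ of $\cS_{\Omega_j}$, and $\tr\bT\le C(Ks^2/M^2+s)\le CM\eta$. The rank-one terms of $\bT$ and \eqref{eq:mean} agree exactly, so
\begin{equation}\label{eq:bias}
\|p^{-1}\E\omega\by\by^T-\bT\|\le\|\bT_0-\bR\bT_0\bR\|+C\delta^2t\,\|\bD\bD^T\|\le C\eta .
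\end{equation}

\medskip\noindent\emph{Estimation.}
By Maclaurin's inequality, the average product of $s$ out of $K$ nonnegative numbers is at most the $s$-th power of their mean. For $|\theta|\le1$, the symmetry of $W$ and the boundedness of $a_kW$ therefore give
\[
\E e^{\theta\inner\bu\by}\le\Big(\frac1K\sum_k\E\cosh(\theta a_kW)\Big)^s\le\Big(1+\frac{C\theta^2\|\ba\|^2}K\Big)^s\le e^{C\theta^2s^2/M}.
\]
Markov's inequality with $\theta=\pm\sqrt{hM}/s$ yields a constant $C_1$ such that
\begin{equation}\label{eq:tail}
\PP\big(\inner\bu\by^2>C_1hs^2/M\big)\le2e^{-h}\qquad(0<h\le s^2/M).
\end{equation}
Both $h=2t$ and $h=3L$ are in this range, by \eqref{eq:hyp} and \eqref{eq:facts}.

Truncate the weight to $\omega'=\min\{\inner\bu\by^2,2C_1ts^2/M\}-\lambda$. Except with probability $2Ne^{-2t}\le e^{-t}$, this changes none of the weights of the samples $i\ne j$. Since always $\inner\bu\by^2\le Cs^2$, it changes $\E\omega\by\by^T$ by at most $Cs^3e^{-2t}\le Cs^3/(MN)$. Moreover $|\omega'|\le Cts^2/M$, and splitting according to \eqref{eq:tail} with $h=3L$ gives
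\[
\|\E(\omega')^2\by\by^T\|\le C\Big(\frac{Ls^2}M\Big)^2\frac sM+\frac{Cs^5}{M^3}\le\frac{CL^2s^5}{M^3}.
\]
Now
\[
\frac N{N-1}(\HSig_j-\lambda\HSig)=\frac1{N-1}\sum_{i\ne j}\omega(\bx_i)\by_i\by_i^T-\frac{\lambda\bu\bu^T}{N-1},
\]
and the last term also has norm at most $Cs^3/(MN)$. Apply Lemma~\ref{lem:cov} to $\omega'$. With total failure probability at most $(2M+1)e^{-t}$,
\[
\Big\|\frac N{N-1}(\HSig_j-\lambda\HSig)-\E\omega\by\by^T\Big\|\le\frac{Cs^3L\sqrt t}{M^{3/2}\sqrt N}+\frac{Cs^3t^2}{MN}\le Cp\eta,
\]
where the first term dominates because $N\ge Mt^3$.

Together with \eqref{eq:bias}, this shows that on $\cE$, Lemma~\ref{lem:spec} applies with $\bH=\HSig_j$, $\beta=N/(p(N-1))$ and $\rho=C\eta$. A union bound over $j$ finishes the proof.
\end{proof}

\subsection{Guarantees for Subspace Intersection}

We first show that approximate intersections track the intersections of the supports.

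\begin{lma}\label{lem:int}
Suppose $\cD(\hS_i,\cS_{\Omega_i})\le\eps$ for all $i$, where $\delta\le\eps\le1/(50\ell)$. For any tuple $(i_1,\dots,i_\ell)$, put $A_m=\Omega_{i_1}\cap\dots\cap\Omega_{i_m}$. Then
\[
\dim\cU_m=|A_m|\qquad\text{and}\qquad\cD(\cU_m,\cS_{A_m})\le2\sqrt m\,\eps\qquad(1\le m\le\ell).
\]
\end{lma}

\begin{proof}
The case $m=1$ is given. Assume the claim for $m-1$, and let $\hP$ be the projection onto $\hS_{i_m}$. By Lemma~\ref{lem:rip},
\[
\|\hP\bP_{\cU_{m-1}}-\bP_{A_m}\|\le\eps+2\sqrt{m-1}\,\eps+3\delta\le6\sqrt\ell\,\eps\le\gamma:=\frac1{8\sqrt\ell}.
\]
Thus $\hP|_{\cU_{m-1}}$ has exactly $|A_m|$ singular values that are at least $1-\gamma>\sqrt3/2$, and the others are at most $\gamma$. This proves $\dim\cU_m=|A_m|$.

Let $\cV$ be the orthogonal complement of $\cU_m$ in $\cU_{m-1}$. It is spanned by the remaining right singular vectors, so $\|\bP_\cV\hP\|\le\gamma$ and $\bP_\cV\hP\bP_{\cU_m}=0$. For a unit vector $\bz\in\cS_{A_m}$, put $\rho=\|\bz-\bP_{\cU_m}\bz\|$. Then
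\[
\|\bP_\cV\bz\|\le\|\bz-\hP\bz\|+\|\bP_\cV\hP(\bz-\bP_{\cU_m}\bz)\|\le\eps+\gamma\rho .
\]
By Pythagoras and $2\gamma^2\le1/(2m)$,
\[
\rho^2=\|\bz-\bP_{\cU_{m-1}}\bz\|^2+\|\bP_\cV\bz\|^2\le4(m-1)\eps^2+2\eps^2+\frac{\rho^2}{2m}.
\]
This rearranges to $\rho^2\le4m\eps^2$.
\end{proof}

The choice of schedule matters only in the next lemma.

\begin{lma}\label{lem:cover}
Except with probability $K^{-\alpha}+Ke^{-t}$, for every $k$ some tuple in the schedule has $A_\ell=\{k\}$.
\end{lma}

\begin{proof}
The definition of $\ell$ gives $p^\ell\le1/(2K)<p^{\ell-1}$. Fix an $s$-set containing $k$. By a union bound over its other elements, its intersection with $\ell-1$ independent supports equals $\{k\}$ with probability at least
\[
p^{\ell-1}\big(1-(s-1)r^{\ell-1}\big)\ge p^{\ell-1}(1-Kp^\ell)\ge\frac1{4K}.
\]
In the consecutive schedule, each block therefore isolates $k$ with probability at least $p/(4K)$. All $n$ blocks fail with probability at most $e^{-np/(4K)}\le K^{-\alpha-1}$.

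In the crossed schedule, condition on the last support of every block. One of these contains $k$, except with probability $e^{-np}\le e^{-s}\le e^{-t}$. Combining it with the first $\ell-1$ supports of each block gives $n$ independent trials. All fail with probability at most $e^{-n/(4K)}\le K^{-\alpha-1}$. In both cases, sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 1]
By Proposition~\ref{prop:sub} and \eqref{eq:facts}, Lemma~\ref{lem:int} applies with $\eps=C\eta$. Every returned vector is therefore within $3\sqrt\ell\,\eps\le3/50$ of some $\pm\bd_k$. By Lemma~\ref{lem:cover}, every $k$ occurs. Two returned vectors have absolute inner product at least $1-6/50$ if they estimate the same atom. Otherwise it is at most $3\delta+6/50<1/2$, by Lemma~\ref{lem:rip}. Hence exactly one vector is kept for each atom.
\end{proof}

\subsection{Guarantees for Oracle Refinement}

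From now on we label and orient the estimated atoms to match $\bD$. Let $I_k=\{i:k\in\Omega_i\}$ and $N_k=|I_k|$. On the event of Lemma~\ref{lem:cover}, every $N_k$ is positive.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 2]
The vector $\bP_{\hS_i}\hat\bd_k$ is within $4/50$ of $\bP_{\Omega_i}\bd_k$. The latter has norm $1$ if $k\in\Omega_i$, and norm at most $3\delta$ otherwise, by Lemma~\ref{lem:rip}. Thus $\tilde I_k=I_k$.

Take the centered weight $\omega=\mathbf 1_{k\in\Omega}-r$. Since $\E\mathbf 1_{k\in\Omega}\by\by^T=p(1-r)\bd_k\bd_k^T+pr\bD\bD^T$ and $\omega^2\le\mathbf 1_{k\in\Omega}+r^2$, we have
\[
\E\omega\by\by^T=p(1-r)\bd_k\bd_k^T,\qquad\|\E\omega^2\by\by^T\|\le Cp .
\]
When $\tilde I_k=I_k$, the sample average of $\omega\by\by^T$ is $\frac{N_k}N\widetilde\bV_k-r\HSig$. Lemma~\ref{lem:cov} and $N\ge Kt$ therefore give, outside an event of probability $2Me^{-t}$,
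\[
\Big\|\frac1p\Big(\frac{N_k}N\widetilde\bV_k-r\HSig\Big)-(1-r)\bd_k\bd_k^T\Big\|\le C\sqrt{\frac{Kt}N}.
\]
Lemma~\ref{lem:spec} with $\bT=(1-r)\bd_k\bd_k^T$ yields $\|\tilde\bd_k-\bd_k\|\le C(1/M+\sqrt{Kt/N})$.
\end{proof}

\subsection{Guarantees for Oracle Averaging}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 3]
By \eqref{eq:E}, part 2 and the additional hypothesis,
\[
|\inner{\tilde\bd_k}{\by_i}-x_{ik}|\le C\delta\sqrt t+C\sqrt s\Big(\frac1M+\sqrt{\frac{Kt}N}\Big)\le Cc_0<w_- .
\]
So every sign is correct, and $\bar\bd_k=N_k^{-1}\sum_{i\in I_k}\sgn(x_{ik})\by_i$.

We bound this last average directly, without conditioning on the success of earlier steps. Since $Np\ge t/\eta^2$, Bernstein's inequality with $d=1$ gives $N_k\ge Np/2$, except with probability $2e^{-t}$. Condition on supports for which this holds. The average minus $(\E|W|)\bd_k$ equals $\bA\xi$, where $\bA$ consists of the blocks $\bD_{\Omega_i}/N_k$, $i\in I_k$, placed side by side. The coordinates of $\xi$ are
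\[
|x_{ik}|-\E|W|\qquad\text{and}\qquad\sgn(x_{ik})x_{im}\quad(m\in\Omega_i\setminus\{k\}).
\]
By the symmetry of $W$, they are independent and have mean zero. They are bounded by $w_+$. Also $\|\bA\|_F=\sqrt{s/N_k}$, and $\|\bA\|\le9/(8\sqrt{N_k})$ by (G3). Since $t\le ps\le\eta^2s$, inequality \eqref{eq:hkz} gives, except with probability $e^{-t}$,
\[
\|\bA\xi\|\le w_+(1+2\eta)\sqrt{\frac s{N_k}}\le\frac32w_+\sqrt{\frac KN}.
\]
Divide by $\E|W|\ge w_-$.

It remains to add the failure probabilities of all three parts, summing over $k$ in parts 2 and 3. Using $N\ge K$ and $M\le\eta^2K$, the total is at most
\[
K^{-\alpha}+\big[(2M+NK)+N(2M+1)+K+2KM+3K\big]e^{-t}\le K^{-\alpha}+3NKe^{-t}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Set $t=\min\{\alpha L,s^2/K\}$. The condition on $\eps_{\rm oracle}$ gives $N\ge\alpha KML/c_0^2$. In particular $3K\le2N$, so
\[
3NKe^{-t}\le2N^2e^{-s^2/K}+3NKM^{-\alpha}.
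\]
We may assume that \eqref{eq:prob} is positive, and then $t\ge\log(3NK)$. Comparing terms, we find
\[
L\eta\le\eps_{\rm SSDL}\le c_0,\qquad \frac1M+\sqrt{\frac{Kt}N}\le\eps_{\rm oracle}\le\frac{c_0}{\sqrt s}.
\]
Thus all of Theorem~\ref{thm:sharp} applies. Its bounds imply the claimed ones, because $\sqrt\ell\le2L$ and $w_+/(2w_-)\le\sqrt L$ for large $M$. Finally, $K/s\le s\le M/L$ by \eqref{eq:hyp} and \eqref{eq:facts}, while $J_0\le C\alpha KL^2$. Hence $(K/s)J_0+\ell\le C\alpha KML\le N$. \qed

\section{Conclusion}

The guarantees for \textbf{SPORADIC} rest on two exact facts: the covariance projection ignores a common shift of the weights, and the large spike lies in the image of the support subspace under $\bD\bD^T$. With these, each spectral step reduces to a moment computation and Bernstein's inequality. The resulting bound for oracle refinement is within a factor $C\sqrt t$ of the bound for averaging until $N$ is of order $KM^2$. This is consistent with the similar performance of the two steps in the experiments of \citet{NW}. We have not tried to optimize the logarithmic factors or to treat nonuniform supports.

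\appendix
\section{Proof of Proposition~\ref{prop:counter}}\label{app}

This appendix is not used in the proofs above. For an integer $q\to\infty$, take
\[
s=q^6,\qquad M=q^9,\qquad K=q^{10},\qquad N=q^{20},\qquad\alpha=4,\qquad W=\pm1 .
\]
Up to logarithmic factors, $\eps_{\rm SSDL}$ and $\sqrt s\,\eps_{\rm oracle}$ are $O(q^{-1/2})$. The bound \eqref{eq:prob} tends to one, \eqref{eq:hyp} holds with $t=4L$, and $\ell=3$.

Good dictionaries exist for these parameters when $B$ is a large absolute constant. For $m'\ge m$, an $m'\times m$ matrix of independent signs has all its singular values within $C(\sqrt m+h)$ of $\sqrt{m'}$, except with probability $2e^{-h^2}$, where $C$ is absolute \citep[Theorem 4.6.1]{Ver}. Let $\sqrt M\bD$ have independent sign entries. Applying this bound to its transpose with $h=\sqrt M$ gives (G1). Applying it to all submatrices with $m\in\{2,2s\}$ columns, with $h^2=2m\log K$, gives (G2) and (G3).

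Fix such a dictionary. Proposition~\ref{prop:sub} and Lemma~\ref{lem:int} do not depend on the schedule. They show that, with probability tending to one, the only blocks that return a vector are those with $|A_2|=1$ or $|A_3|=1$. The hypergeometric variable $|A_2|$ has mean $s^2/K=q^2$ and variance at most $q^2$. By Chebyshev's inequality, $\PP(|A_2|=1)=O(q^{-2})$. Also $\PP(|A_3|=1)\le\E|A_3|=Kp^3=q^{-2}$.

There are $\lceil20K\log K\rceil$ blocks, so the expected number of either type is $O(Kq^{-2}\log K)$. By Markov's inequality, at most $K/q$ vectors are returned with probability tending to one. \qed

\begin{thebibliography}{99}

\bibitem[Agarwal et al.(2013)]{AAN}
A.~Agarwal, A.~Anandkumar, and P.~Netrapalli.
A clustering approach to learn sparsely-used overcomplete dictionaries.
arXiv:1309.1952, 2013.

\bibitem[Arora et al.(2014)]{AGM}
S.~Arora, R.~Ge, and A.~Moitra.
New algorithms for learning incoherent and overcomplete dictionaries.
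In \emph{Conference on Learning Theory}, 2014.

\bibitem[Arora et al.(2015)]{AGMM}
S.~Arora, R.~Ge, T.~Ma, and A.~Moitra.
Simple, efficient, and neural algorithms for sparse coding.
In \emph{Conference on Learning Theory}, pages 113--149, 2015.

\bibitem[Barak et al.(2015)]{BKS}
B.~Barak, J.~Kelner, and D.~Steurer.
Dictionary learning and tensor decomposition via the sum-of-squares method.
In \emph{ACM Symposium on Theory of Computing}, 2015.

\bibitem[Christie et al.(2026)]{IAR}
A.~Christie, M.~Moscoso, A.~Novikov, G.~Papanicolaou, and C.~Tsogka.
Iterative atom refinement: A monotonicity principle for dictionary learning.
arXiv:2609.23812, 2026.

\bibitem[Golub and Van Loan(2013)]{GVL}
G.~H. Golub and C.~F. Van Loan.
\emph{Matrix Computations}.
Johns Hopkins University Press, fourth edition, 2013.

\bibitem[Hopkins et al.(2016)]{HSSS}
S.~B. Hopkins, T.~Schramm, J.~Shi, and D.~Steurer.
Fast spectral algorithms from sum-of-squares proofs: Tensor decomposition and planted sparse vectors.
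In \emph{ACM Symposium on Theory of Computing}, 2016.

\bibitem[Hsu et al.(2012)]{HKZ}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electronic Communications in Probability}, 17, 2012. Theorem 1 of arXiv:1110.2842.

\bibitem[Novikov and White(2022)]{NW}
A.~Novikov and S.~White.
Dictionary learning for the almost-linear sparsity regime.
arXiv:2210.10855, 2022. Theorem numbers refer to the expanded version of 2023.

\bibitem[Tropp(2012)]{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Vershynin(2018)]{Ver}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
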